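# The Exact Maximum Number of Consensus Windows for Static Reduced-Order Controllers on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many separate intervals of coupling strength can give consensus among identical continuous-time linear agents under static relative-state feedback. For agents with $n$ states and a gain of rank $r$, on a connected undirected graph with $k$ distinct nonzero Laplacian eigenvalues, the maximum over all agents and gains is exactly $1+k\lfloor r(2n-r)/4\rfloor$. It is attained by LQR gains for controllable agents with no pole in the open right half plane, a setting in which consensus had been claimed for every positive coupling strength. The endpoints of the underlying consensus region can be prescribed freely, up to a common scale factor in the LQR case. For full-rank gains, the largest number of components of that region is thus $1+\lfloor n^2/4\rfloor$, where earlier constructions gave $1+\lfloor n/2\rfloor$. Two explicit examples illustrate the results.

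## I. Introduction

In a multi-agent system (MAS), a controller is often designed from the model of one agent and then used on a network that the designer does not know. The standard setting consists of $N\ge2$ agents and the protocol

$$
\dot x_i=Ax_i+Bu_i,\qquad u=-\mu(L\otimes K)x, \tag{1}
$$

where $x_i\in\mathbb R^n$, $x$ and $u$ stack the states and inputs, $L$ is the Laplacian of a connected undirected graph, and $\mu>0$ is the coupling strength. Following Nguyen [1], we call $\operatorname{rank}K$ the *order* of the controller. Consensus holds when $\mu$ times each nonzero eigenvalue of $L$ lies in the *consensus region*, the set of real $t$ for which $A-tBK$ is Hurwitz [2]. We call the components of this region *windows*.

When $K$ is an LQR gain, the region contains $(1/2,\infty)$ [3], [4]. Theorem 3 of [1] asserts that it contains all of $(0,\infty)$ for controllable agents whose rightmost poles lie on the imaginary axis, and the reduced-order designs there build on that assertion. It cannot hold in general, since no gain works at all small couplings for a triple integrator [5]. This raises the question of what an LQR controller of a given order can do below $1/2$. In particular, how many times can consensus be lost and regained as the coupling increases?

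The closest earlier work is by Duan, Chen and Huang [6]. They obtained $1+\lfloor n/2\rfloor$ windows with a full-rank coupling matrix, by making the constant coefficient of the characteristic polynomial change sign. Their Remark 1 leaves open the case where the other coefficients also depend on the coupling. For rank one, Bu, Mesbahi and Mesbahi [7] proved the upper bound $\lceil n/2\rceil$. For general rank, counting imaginary-axis crossings by guardian maps [8] or D-decomposition [9] gives upper bounds quadratic in $n$. To our knowledge, the gap between the linear examples and the quadratic bounds has remained open.

The first contribution of this paper closes this gap for every rank. Put

$$
g(n,r)=\left\lfloor \frac{r(2n-r)}{4}\right\rfloor,\qquad 1\le r\le n. \tag{2}
$$

*A controller of order $r$ has at most $1+g(n,r)$ windows. Suitable agents and gains attain this number, with the last window unbounded and the finite endpoints at any prescribed distinct points.*

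The second contribution concerns the designs of [1]. *LQR optimality and the assumptions of [1] do not lower the maximum at all.* On a graph with $k$ distinct nonzero Laplacian eigenvalues, the worst LQR controller of order $r$ acting on $q$ modes gives consensus on exactly $1+k\,g(q,r)$ separate intervals of $\mu$. As a result, the assertion of [1] holds for all agents and weights precisely when $r=1$ and $q\le2$. Quadratically many windows also occur for every given nonderogatory $A$ when $B=I_n$.

Section II proves the upper bound. Section III constructs matrix pencils with prescribed windows. Section IV applies them to LQR controllers and presents the examples, and Section V concludes.

## II. Consensus Windows and an Upper Bound

### A. Preliminaries

All matrices and polynomials are real. A matrix or polynomial is *Hurwitz* if all its eigenvalues or roots have negative real part, and *unstable* if at least one has positive real part. Nonzero constants count as Hurwitz. Eigenvalues and zeros are counted with multiplicity. For $A,\Phi\in\mathbb R^{n\times n}$, define the open set

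$$
\mathcal S(A,\Phi)=\{t\in\mathbb R:\ A-t\Phi\text{ is Hurwitz}\}.
$$

Consensus means that $x_i-x_j\to0$ for all $i,j$ and all initial states. The distinct nonzero eigenvalues of $L$ are $\gamma_1<\dots<\gamma_k$. The assumptions of [1] are the following.

- **A1:** $A$ has an eigenvalue on the imaginary axis and none to its right.
- **A2:** $(A,B)$ is controllable.

An *LQR gain* is a matrix $K=R_1B^TP_1$ such that $A-BK$ is Hurwitz and

$$
P_1A+A^TP_1+Q_1-P_1BR_1B^TP_1=0, \tag{3}
$$

with $P_1\succeq0$, $Q_1\succeq0$ and $R_1\succ0$. As in [1], $R_1$ is the inverse of the input weight. The next lemma is known [2]–[4].

**Lemma 1.**

(i) The MAS (1) reaches consensus if and only if $\mu\gamma_j\in\mathcal S(A,BK)$ for $j=1,\dots,k$.

(ii) If $K$ is an LQR gain, then $(1/2,\infty)\subset\mathcal S(A,BK)$.

*Proof.* Part (i) follows by diagonalizing $L$. For (ii), let $t>1/2$ and $M=A-tBK$. By (3),

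$$
P_1M+M^TP_1=-Q_1-(2t-1)P_1BR_1B^TP_1 .
$$

If $Mz=sz$ with $z\ne0$ and $\operatorname{Re}s\ge0$, this identity forces $B^TP_1z=0$. Then $Kz=0$ and $(A-BK)z=sz$, a contradiction. ∎

### B. The Upper Bound

For $M\in\mathbb R^{n\times n}$, let $\Lambda_M$ be the map $X\mapsto MX+XM^T$ on symmetric matrices. If $M$ has eigenvalues $s_1,\dots,s_n$, then $\Lambda_M$ has eigenvalues $s_i+s_j$, $i\le j$. Its determinant is a standard guardian map [8].

**Lemma 2.** Suppose that $\operatorname{rank}\Phi=r$ and $\mathcal S(A,\Phi)\neq\emptyset$. Let $\Delta(t)=\det\Lambda_{A-t\Phi}$.

(i) $\Delta$ has the same nonzero sign at all points of $\mathcal S(A,\Phi)$.

(ii) $\deg\Delta\le r(2n-r+1)/2$.

(iii) If $A-t_0\Phi$ has $c$ eigenvalues on the imaginary axis, then $\Delta$ vanishes at $t_0$ to order at least $c/2$. In particular, $c>0$ for only finitely many $t_0$.

*Proof.* (i) If $M$ is Hurwitz, so is $\Lambda_M$, and its determinant has sign $(-1)^{n(n+1)/2}$.

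(ii) Since $\Delta(t)=\det(\Lambda_A-t\Lambda_\Phi)$, its degree is at most $\operatorname{rank}\Lambda_\Phi$. Every symmetric matrix with range in $\ker\Phi$ belongs to $\ker\Lambda_\Phi$. Therefore

$$
\operatorname{rank}\Lambda_\Phi\le\frac{n(n+1)}2-\frac{(n-r)(n-r+1)}2=\frac{r(2n-r+1)}2 .
$$

(iii) Put $M=A-t_0\Phi$. The order of the zero is at least $\dim\ker\Lambda_M$, so it suffices to bound this dimension.

Suppose first that the $c$ imaginary eigenvalues are simple. Each eigenpair $(\mathrm i\omega,z)$ with $\omega\ge0$ gives a nonzero element $\operatorname{Re}(zz^*)$ of $\ker\Lambda_M$. The ranges of these $\lceil c/2\rceil$ matrices form a direct sum, so the matrices are linearly independent.

In general, take a real Schur form of $M$ with the zero eigenvalues adjacent. Group them into $2\times2$ diagonal blocks, leaving at most one unpaired. The $2\times2$ blocks with imaginary spectrum can be perturbed arbitrarily little so that they have trace zero and distinct positive determinants. Thus $M$ is a limit of matrices with $c$ simple imaginary eigenvalues. The kernel dimension cannot drop in the limit. ∎

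Parts (i) and (ii) already limit the number of windows. The bound becomes exact once we observe that at least $r/2$ zeros of $\Delta$ lie before the first window or after the last.

**Theorem 1.** If $\operatorname{rank}\Phi\le r$, where $1\le r\le n$, then $\mathcal S(A,\Phi)$ has at most $1+g(n,r)$ windows.

*Proof.* The case $\Phi=0$ is trivial, and $g(n,r)$ is nondecreasing in $r$, so we may assume $\operatorname{rank}\Phi=r$. Write $M(t)=A-t\Phi$. If there are at least $w+1$ windows, then there are points $m_0<m_1<\dots<m_{2w}$ such that $M(m_i)$ is Hurwitz exactly for even $i$.

Replace $A$ by $A+\delta I$ with $\delta>0$ small. Now $M(m_i)$ is Hurwitz for even $i$ and unstable for odd $i$, and both properties survive small changes of $\Phi$. Factor $\Phi=UV$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns, and replace $V$ by $V+\eta U^T$. This replaces $VU$ by $VU+\eta I_r$. For small $\eta>0$, the new $\Phi$ has rank $r$ and has $r$ eigenvalues off the imaginary axis.

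In each interval $(m_{2j-2},m_{2j})$, an eigenvalue of $M(t)$ meets the imaginary axis, so $\Delta$ has a zero. By Lemma 2(i), it has at least two. Hence $\Delta$ has at least $2w$ zeros in $(m_0,m_{2w})$.

Let $\nu(t)$ be the number of eigenvalues of $M(t)$ in the open right half plane. Since $M(\pm T)/T\to\mp\Phi$ as $T\to\infty$,

$$
\nu(T)+\nu(-T)\ge r\quad\text{for all large }T,\qquad \nu(m_0)=\nu(m_{2w})=0 .
$$

By Lemma 2(iii), $\nu$ is constant on intervals free of zeros of $\Delta$, and it changes by at most $2p$ across a zero of order $p$. Thus $\Delta$ has at least $r/2$ zeros outside $[m_0,m_{2w}]$. Lemma 2(ii) now gives

$$
2w+\frac r2\le\frac{r(2n-r+1)}2 ,
$$

that is, $w\le r(2n-r)/4$. ∎

**Remark 1.** For $r=1$, Theorem 1 gives the bound $\lceil n/2\rceil$ of [7]. For $r=n$, it gives $1+\lfloor n^2/4\rfloor$.

## III. Pencils with Prescribed Windows

### A. Auxiliary Results

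We build the characteristic polynomial by adding roots on successively slower time scales, a device that goes back at least to Fisher and Fuller [10]. Each step adds either one real root or one lightly damped pair.

**Lemma 3.** Let $p(s)=b_0+b_1s+\cdots$ have fixed degree and positive leading coefficient. Suppose that its coefficients, and real numbers $v_0,v_1$, depend continuously on a parameter in a compact set $Y$. Put

$$
p^{(1)}=sp+\varepsilon v_0,\qquad p^{(2)}=s^2p+\varepsilon(v_1s+v_0).
$$

For all sufficiently small $\varepsilon>0$, the following hold, where every hypothesis and conclusion is meant throughout $Y$.

(i) If $p$ is unstable, then so are $p^{(1)}$ and $p^{(2)}$.

(ii) Let $p$ be Hurwitz. Then $p^{(1)}$ is Hurwitz if $v_0>0$, and unstable if $v_0<0$.

(iii) Let $p$ be Hurwitz and $v_0>0$. Then $p^{(2)}$ is Hurwitz if $v_1b_0-v_0b_1>0$, and unstable if $v_1b_0-v_0b_1<0$.

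*Proof.* All limits and estimates below are uniform on $Y$ by compactness. As $\varepsilon\to0$, one root of $p^{(1)}$ and two roots of $p^{(2)}$ tend to zero, while the others tend to the roots of $p$. This proves (i).

If $p$ is Hurwitz, then $b_0>0$ and only the small roots need to be examined. The small root of $p^{(1)}$ is $-\varepsilon v_0/b_0+O(\varepsilon^2)$, which proves (ii).

In (iii), a small root satisfies

$$
s^2=-\varepsilon\,\frac{v_0+v_1s}{p(s)}=-\omega^2\bigl(1+\beta s+O(|s|^2)\bigr),\qquad
\omega^2=\frac{\varepsilon v_0}{b_0},\quad \beta=\frac{v_1}{v_0}-\frac{b_1}{b_0}.
$$

Taking square roots gives $s=\pm\mathrm i\omega-\beta\omega^2/2+O(\varepsilon^{3/2})$. Hence

$$
\operatorname{Re}s=-\varepsilon\,\frac{v_1b_0-v_0b_1}{2b_0^2}+O(\varepsilon^{3/2}),
$$

which proves (iii). ∎

The next lemma converts a polynomial into a pencil. It adapts the determinantal construction of Plestenjak [11], including the basis in his Lemma 2, to a diagonal coupling matrix of prescribed rank.

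**Lemma 4.** Let $\phi_1,\dots,\phi_r$ be distinct and positive, and let $\phi_j=0$ for $r<j\le n$. Put $\Phi=\operatorname{diag}\{\phi_j\}$ and $\ell_j=s+\phi_jt$. Suppose that $\chi(s,t)$ has degree at most $r$ in $t$, and that $\chi-\ell_1\cdots\ell_n$ has total degree less than $n$. Then

$$
\chi(s,t)=\det(sI-A+t\Phi)
$$

for an upper Hessenberg matrix $A$ with ones on its subdiagonal.

*Proof.* For such an $A=(a_{ij})$, the determinant is a sum over the partitions of $\{1,\dots,n\}$ into blocks of consecutive indices. A block $\{i\}$ contributes the factor $\ell_i-a_{ii}$, and a block $\{i,\dots,j\}$ with $j>i$ contributes $-a_{ij}$. So, for $1\le d\le n$, the homogeneous part of degree $n-d$ is

$$
-\sum_{i=1}^{n-d+1}a_{i,i+d-1}\,\pi_i+E_d,\qquad
\pi_i=(\ell_1\cdots\ell_{i-1})(\ell_{i+d}\cdots\ell_n), \tag{4}
$$

where $E_d$ depends only on entries $a_{ij}$ with $0\le j-i<d-1$.

The forms $\pi_i$ and $E_d$ lie in the space of homogeneous polynomials of degree $n-d$ whose degree in $t$ is at most $r$. This space has dimension $e=\min\{r,n-d\}+1$.

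We claim that $\pi_1,\dots,\pi_e$ form a basis. In a nontrivial linear relation among them, let $i$ be the first index with a nonzero coefficient. Then $i<e$, so $i\le r$. After division by $\ell_1\cdots\ell_{i-1}$, the relation shows that $\ell_i$ divides $\ell_{i+d}\cdots\ell_n$. This is impossible, because $\phi_i\ne\phi_j$ for $j>i$.

We can therefore choose the entries $a_{i,i+d-1}$, successively for $d=1,\dots,n$, so that (4) equals the corresponding part of $\chi$. ∎

The last lemma is a standard high-gain argument for inverse optimality.

**Lemma 5.** Let $B=[I_r\ \ 0]^T$, and let $D\succ0$ be of size $r$. If $r<n$, suppose that the lower right $(n-r)\times(n-r)$ block $A_{22}$ of $A$ is Hurwitz. Then, for all sufficiently large $c$, the matrix $c[D\ \ 0]$ is an LQR gain for $(A,B)$ with $Q_1\succ0$. In particular, $A-c\operatorname{diag}\{D,0\}$ is Hurwitz.

*Proof.* Choose $P_2\succ0$ with $P_2A_{22}+A_{22}^TP_2=-I$, omitting this block if $r=n$. Set

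$$
P_1=\operatorname{diag}\{I_r,P_2\},\qquad R_1=cD,\qquad Q_1=c\operatorname{diag}\{D,0\}-P_1A-A^TP_1 .
$$

Then (3) holds and $K=R_1B^TP_1=c[D\ \ 0]$. The lower right block of $Q_1$ is $I$, and only its upper left block depends on $c$. Taking the Schur complement shows that $Q_1\succ0$ for large $c$. Finally, $P_1(A-BK)+(A-BK)^TP_1\preceq-Q_1\prec0$, so $A-BK$ is Hurwitz. ∎

### B. The Construction

For an increasing sequence $\tau=(\tau_0,\dots,\tau_{2g})$, write

$$
W(\tau)=(\tau_0,\tau_1)\cup(\tau_2,\tau_3)\cup\dots\cup(\tau_{2g},\infty).
$$

The following theorem shows that Theorem 1 is sharp for every $n$ and $r$.

**Theorem 2.** Let $1\le r\le n$, $g=g(n,r)$ and $\tau_0<\dots<\tau_{2g}$. There are an upper Hessenberg matrix $A\in\mathbb R^{n\times n}$ with ones on its subdiagonal, and a matrix $\Phi=\operatorname{diag}\{\phi_1,\dots,\phi_r,0,\dots,0\}$ with distinct $\phi_j>0$, such that

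$$
\mathcal S(A,\Phi)=W(\tau).
$$

If $r<n$, the block $A_{22}$ of Lemma 5 is Hurwitz.

*Proof.* We construct a continuous family of polynomials whose windows have endpoints near $\tau$, and then select a member whose endpoints are exact.

*Step 1: Sign polynomials.* Choose $\delta>0$ with $4\delta<\tau_{i+1}-\tau_i$ for all $i$. Let $\xi$ range over the cube

$$
\Xi=\prod_{i=0}^{2g}[\tau_i-\delta,\tau_i+\delta].
$$

We define monic polynomials $h_1,h_2,\dots$ in $t$. Their degrees are, in order,

$$
1,2,\dots,r;\qquad \underbrace{2r,\dots,2r}_{\lfloor (n-r)/2\rfloor\text{ times}};\qquad\text{and a final }r\text{ if }n-r\text{ is odd}. \tag{5}
$$

These degrees satisfy $\sum_i\lfloor(\deg h_i)/2\rfloor=g$. Indeed, if $n-r$ is even, the sum is $\lfloor r^2/4\rfloor+r(n-r)/2=g$. If $n-r$ is odd, it is

$$
\left\lfloor \frac{r^2}4\right\rfloor+\left\lfloor \frac r2\right\rfloor+\frac{r(n-r-1)}2
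=\left\lfloor\frac{r^2+2r}4\right\rfloor+\frac{r(n-r-1)}2=g .
$$

Distribute the $g$ quadratics $(t-\xi_{2j-1})(t-\xi_{2j})$ as factors among the $h_i$, using each once and giving $\lfloor(\deg h_i)/2\rfloor$ of them to $h_i$. Set $h_1=t-\xi_0$. Give every other $h_i$ of odd degree the extra factor $t-\tau_0+2\delta$.

Put $m_i=(\tau_i+\tau_{i+1})/2$ for $i<2g$, and $m_{2g}=\tau_{2g}+2\delta$. Consider the compact set of test pairs

$$
Y=\bigcup_{i=0}^{2g}\Bigl(\{(\xi,m_i):\xi\in\Xi\}\cup\{(\xi,\tau_i):\xi\in\Xi,\ \xi_i=\tau_i\pm\delta\}\Bigr).
$$

No $h_i$ vanishes on $Y$, so their signs split $Y$ into finitely many compact pieces. On $Y$, the extra factor is positive and at most one quadratic is negative. Hence all $h_i$ are positive at $(\xi,t)\in Y$ if and only if $t\in W(\xi)$.

We now construct polynomials $p_i(s,t;\xi)$, monic in $s$ and continuous in $\xi$, with the following property.

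**(P)** At a point of $Y$, $p_i$ is Hurwitz in $s$ if $h_1,\dots,h_i$ are all positive, and unstable otherwise.

All constants $\varepsilon_i$ and $C$ below are independent of $\xi$. Lemma 3 is applied on each piece of $Y$ separately.

*Step 2: The first $r$ roots.* Put $p_0=1$ and

$$
p_i=sp_{i-1}+\varepsilon_ih_i,\qquad i=1,\dots,r .
$$

Lemma 3(i),(ii) gives (P) if the $\varepsilon_i>0$ are chosen successively small enough. The top homogeneous parts satisfy $T_0=1$ and $T_i=sT_{i-1}+\varepsilon_it^i$. If $T_{i-1}(s,1)$ has simple negative roots and $\varepsilon_i$ is small, these roots remain simple and negative, and the new root is small and negative. We may thus also arrange that

$$
T_r=\prod_{j=1}^r(s+\phi_jt)
$$

with distinct $\phi_j>0$.

The polynomial $p=p_r$, of degree $d=r$ in $s$, has three further properties for every $\xi\in\Xi$.

**(a)** Its degree in $t$ is $r$, and its top homogeneous part is $s^{d-r}T_r$.

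**(b)** Its coefficient $Z(s)$ of $t^r$ is Hurwitz, of degree $d-r$, with positive leading coefficient.

**(c)** Its coefficients $b_0(t)$ and $b_1(t)$ of $s^0$ and $s^1$ are coprime.

Indeed, $Z=\varepsilon_r$ and $b_0=\varepsilon_rh_r$. If $r=1$, then $b_1=1$. Otherwise $b_1=\varepsilon_{r-1}h_{r-1}$, and $h_{r-1},h_r$ have no common root because only one of them has odd degree.

*Step 3: The remaining roots.* Suppose that $p_{i-1}$ satisfies (P) and (a)–(c), and that $\deg h_i=2r$. By (b), $Z(0)>0$, so $\deg b_0=r$. By (c), the linear map

$$
(\tilde v_0,\tilde v_1)\mapsto\tilde v_1b_0-\tilde v_0b_1,\qquad \deg\tilde v_0<r,\quad\deg\tilde v_1\le r,
$$

is injective. By dimension, it maps onto the polynomials of degree at most $2r$. Let $(\tilde v_0,\tilde v_1)$ be the preimage of $h_i$, which is continuous in $\xi$. Set

$$
v_0=\tilde v_0+Cb_0,\qquad v_1=\tilde v_1+Cb_1 .
$$

For every $C$,

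$$
v_1b_0-v_0b_1=h_i. \tag{6}
$$

On the compact part of $Y$ where $p_{i-1}$ is Hurwitz, $b_0>0$. Hence $v_0>0$ there for large $C>0$. Also, $(v_0,v_1)/C\to(b_0,b_1)$ coefficientwise, uniformly on $\Xi$. The $2r\times2r$ Sylvester determinant of $(b_0,b_1)$ is nonzero on $\Xi$, so $v_0$ and $v_1$ are coprime for all $\xi$ when $C$ is large. Fix such a $C$ and put

$$
p_i=s^2p_{i-1}+\varepsilon_i(v_1s+v_0).
$$

For small $\varepsilon_i$, property (P) follows from (6) and Lemma 3(i),(iii). Property (a) persists because the added terms have degree at most $r$ in $t$ and total degree at most $r+1<d+2$. Property (c) holds by the choice of $C$.

To verify (b), let $\bar v_0,\bar v_1$ be the coefficients of $t^r$ in $v_0,v_1$. Then $\bar v_0=CZ(0)>0$. Comparing coefficients of $t^{2r}$ in (6) gives

$$
\bar v_1Z(0)-\bar v_0Z'(0)=1 .
$$

By Lemma 3(iii), with parameter set $\Xi$, the new coefficient $s^2Z+\varepsilon_i(\bar v_1s+\bar v_0)$ is Hurwitz for small $\varepsilon_i$.

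Repeat this for all the polynomials of degree $2r$ in (5). If $n-r$ is odd, finish with $p_i=sp_{i-1}+\varepsilon_ih_i$, where $\deg h_i=r$. This preserves (a) and replaces $Z$ by $sZ+\varepsilon_i$. Lemma 3(i),(ii) then gives (P) and (b) for small $\varepsilon_i$.

Call the final polynomial $\chi(s,t;\xi)$. It has degree $n$ in $s$. By (a) and Lemma 4, for each $\xi$,

$$
\chi(s,t;\xi)=\det(sI-A_\xi+t\Phi)
$$

with matrices of the required form. The coefficient of $t^r$ in this determinant is $\phi_1\cdots\phi_r\det(sI-(A_\xi)_{22})$, so $(A_\xi)_{22}$ is Hurwitz by (b).

*Step 4: Exact endpoints.* Write $\mathcal S_\xi=\mathcal S(A_\xi,\Phi)$. By (P), $m_i\in\mathcal S_\xi$ exactly for even $i$. These $g+1$ points lie in different windows, and Theorem 1 allows no further window. With $m_{-1}=-\infty$ and $m_{2g+1}=\infty$, it follows that

$$
\mathcal S_\xi\cap(m_{2j-1},m_{2j+1})\text{ is an interval containing }m_{2j},\qquad j=0,\dots,g. \tag{7}
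$$

By Lemma 5, the last of these intervals is unbounded above.

Let $\alpha(t;\xi)$ be the largest real part of a root of $\chi(\cdot,t;\xi)$. Let $J_i$ be the closed segment between $\tau_i$ and $m_{2\lfloor i/2\rfloor}$. Define continuous functions on $\Xi$ by

$$
f_i(\xi)=\max_{t\in J_i}\alpha(t;\xi),\qquad i=0,\dots,2g .
$$

On the face $\xi_i=\tau_i-(-1)^i\delta$, we have $\tau_i\in W(\xi)$. Then (P) and (7) give $J_i\subset\mathcal S_\xi$, so $f_i<0$. On the opposite face, (P) gives $\alpha(\tau_i;\xi)>0$, so $f_i>0$.

The Poincaré–Miranda theorem [12] states that continuous functions on a cube, one for each coordinate, have a common zero if each is negative on one face normal to its coordinate and positive on the other. Fix such a common zero $\xi$.

Then $\alpha\le0$ on each $J_i$. By Lemma 2(iii), equality holds at only finitely many points, so $\mathcal S_\xi$ contains points of $J_i$ arbitrarily close to $\tau_i$. By (7), $J_i\setminus\{\tau_i\}\subset\mathcal S_\xi$. Since $f_i(\xi)=0$, we must have $\alpha(\tau_i;\xi)=0$. Thus $\tau_i$ is an endpoint of the window containing $m_{2\lfloor i/2\rfloor}$. This holds for every $i$, so $\mathcal S_\xi=W(\tau)$. ∎

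**Remark 2.** By Theorems 1 and 2, the least state dimension that permits $w+1\ge2$ windows is $\lceil2\sqrt w\,\rceil$. The construction in [6] uses dimension $2w$.

**Remark 3.** Since $\Phi$ is diagonal and nonnegative, $A-t\Phi$ also describes a linearized reaction–diffusion system at squared wave number $t$, with $n$ species of which $r$ diffuse. If $A$ is Hurwitz, Theorem 1 allows at most $g(n,r)$ bounded bands of $t>0$ on which asymptotic stability fails. Theorem 2, with $\tau_0<0<\tau_1$, realizes any $g(n,r)$ disjoint compact bands of positive length.

## IV. LQR-Based Consensus Controllers

### A. The Exact Count for Full-Order and Reduced-Order Designs

We first show that the extremal pencils arise from LQR designs under A1 and A2.

**Theorem 3.** Let $1\le r\le n$, $0\le w\le g(n,r)$ and $0=\theta_0<\theta_1<\dots<\theta_{2w}$. There are a pair $(A,B)$ with $n$ states and $r$ inputs satisfying A1 and A2, and a gain $K_0$ of rank $r$, such that

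$$
\mathcal S(A,BK_0)\cap(0,\infty)=W(\theta).
$$

For all sufficiently large $c$, the gain $cK_0$ is an LQR gain with $Q_1\succ0$. The positive part of its consensus region is $c^{-1}W(\theta)$.

*Proof.* Form an increasing sequence $\tau$ by placing $2(g(n,r)-w)$ negative numbers before $\theta_0$. Apply Theorem 2, and put

$$
B=[I_r\ \ 0]^T,\qquad K_0=[\operatorname{diag}\{\phi_1,\dots,\phi_r\}\ \ 0].
$$

Then $BK_0=\Phi$, which gives the stated region. Zero is the left endpoint of a window, so $A$ is a limit of Hurwitz matrices and is not itself Hurwitz. This is A1. The unit subdiagonal makes $A$ controllable from the first column of $B$, which gives A2. Lemma 5 proves the LQR property. ∎

The scale factor cannot be omitted, because of Lemma 1(ii).

Next, we say that $K$ *acts on $q$ modes* if it vanishes on an $A$-invariant subspace of dimension $n-q$. Every gain acts on $n$ modes. The reduced-order gains of [1] act on $q$ modes, because their rows are combinations of $q$ left eigenvectors of $A$.

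On a network, each Laplacian eigenvalue produces a rescaled copy of every interval of instability, as noted for instance in [13]. Theorem 3 lets us keep all these copies disjoint on any given graph.

**Theorem 4.** Fix a connected undirected graph with $k$ distinct nonzero Laplacian eigenvalues, and let $1\le r\le q\le n$.

(i) For every pair $(A,B)$ with $n$ states and every gain of rank at most $r$ acting on $q$ modes, the set of $\mu>0$ for which (1) reaches consensus has at most

$$
1+k\left\lfloor\frac{r(2q-r)}4\right\rfloor
$$

components.

(ii) Equality holds for some pair satisfying A1 and A2 and some LQR gain of rank $r$ acting on $q$ modes.

*Proof.* (i) In a basis adapted to the invariant subspace, $A-tBK$ is block triangular. One diagonal block is constant. The other is a $q\times q$ pencil whose coupling matrix has rank at most $r$. By Theorem 1, $\mathcal S(A,BK)$ is either empty or an interval with at most $g(q,r)$ subintervals removed. By Lemma 1(i), the set in question is

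$$
(0,\infty)\cap\bigcap_{j=1}^k\gamma_j^{-1}\mathcal S(A,BK).
$$

It is either empty or an interval with at most $k\,g(q,r)$ subintervals removed.

(ii) Choose $\rho>\gamma_k/\gamma_1$. The numbers $\rho^i/\gamma_j$, with $1\le i\le g(q,r)$ and $1\le j\le k$, are distinct. Hence the intervals $\gamma_j^{-1}[\rho^i,(1+\eta)\rho^i]$ are pairwise disjoint for small $\eta>0$.

Apply Theorem 3 in dimension $q$, with $w=g(q,r)$, $\theta_{2i-1}=\rho^i$ and $\theta_{2i}=(1+\eta)\rho^i$. This gives a pair $(A',B')$ and an LQR gain $K'$, with associated matrices $P',Q',R_1$. Consensus fails on exactly $k\,g(q,r)$ disjoint compact subintervals of $(0,\infty)$. This proves (ii) when $q=n$.

If $q<n$, let $A''$ be a diagonal matrix of size $n-q$ with distinct negative entries outside the spectrum of $A'$. Let $B''$ have all entries equal to one. Put

$$
A=\operatorname{diag}\{A',A''\},\qquad B=\begin{bmatrix}B'\\B''\end{bmatrix},\qquad
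P_1=\operatorname{diag}\{P',0\},\qquad Q_1=\operatorname{diag}\{Q',0\}.
$$

Then A1 holds, and A2 follows from the Popov–Belevitch–Hautus test. Equation (3) is satisfied with $K=[K'\ \ 0]$. By block triangularity, $\mathcal S(A,BK)=\mathcal S(A',B'K')$. Thus $K$ is an LQR gain with the required properties. ∎

This identifies the orders for which the lower bound on the coupling strength can always be removed.

**Corollary 1.** Fix a connected undirected graph and $1\le r\le q\le n$. The following statements are equivalent.

(i) For every pair with $n$ states satisfying A1 and A2, every LQR gain of rank $r$ acting on $q$ modes gives consensus for all $\mu>0$.

(ii) $r=1$ and $q\le2$.

*Proof.* If (ii) fails, then $g(q,r)\ge1$, and Theorem 4(ii) contradicts (i).

Suppose that (ii) holds, and use the block triangular form in the proof of Theorem 4(i). The constant block is Hurwitz because $A-BK$ is. The other block has size at most two. Since $r=1$, the coefficients of its characteristic polynomial are affine in $t$. They are nonnegative at $t=0$ by A1, and positive for $t>1/2$ by Lemma 1(ii). Hence they are positive for all $t>0$, which implies stability in degree at most two. ∎

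In particular, the first-order design in Corollary 1 of [1], which has $q=r=1$, remains valid.

### B. Given Agent Dynamics

The agents in Theorem 3 are constructed together with the gain. For fully actuated agents, fixing $A$ in advance costs at most $\lfloor n/2\rfloor$ windows, provided that $A$ is nonderogatory, meaning that each eigenvalue has a single Jordan block.

**Theorem 5.** Let $A\in\mathbb R^{n\times n}$ be nonderogatory, with $n\ge2$, and let $B=I_n$. There is an LQR gain with $Q_1\succ0$ whose consensus region has at least $1+\lfloor(n-1)^2/4\rfloor$ windows meeting $(0,\infty)$.

*Proof.* Put $w=\lfloor(n-1)^2/4\rfloor$. Let $\psi(s,t)$ be the characteristic polynomial of a pencil from Theorem 2 of size and rank $n-1$, with $\tau_0=0$. Let $T(s,t)$ be its top homogeneous part. By Lemma 2(iii), we can choose $0<m_0<\dots<m_{2w}$ such that $\psi(\cdot,m_i)$ is Hurwitz for even $i$ and unstable for odd $i$. Set

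$$
\chi(s,t)=\det(sI-A)+Ct\,\psi(s,t).
$$

As $C\to\infty$, $n-1$ roots of $\chi(\cdot,m_i)$ tend to those of $\psi(\cdot,m_i)$. The remaining root equals $-Cm_i+O(1)$, as the sum of the roots shows. So $\chi$ has the same alternating stability pattern for large $C$.

The top homogeneous part of $\chi$ is $s^n+Ct\,T(s,t)$. Since $T(s,1)$ has simple negative roots, the same argument shows that $s^n+C\,T(s,1)$ has $n$ simple negative roots for large $C$. Lemma 4, with $r=n$, therefore gives

$$
\chi(s,t)=\det(sI-\hat A+t\Phi)
$$

with $\Phi\succ0$ diagonal. The matrix $\hat A$ is nonderogatory because of its unit subdiagonal, and it has the same characteristic polynomial as $A$. Hence $A=V\hat AV^{-1}$ for a real invertible $V$.

For large $c$, put

$$
P_1=V^{-T}V^{-1},\qquad R_1=cV\Phi V^T,\qquad Q_1=V^{-T}(c\Phi-\hat A-\hat A^T)V^{-1}\succ0 .
$$

These positive definite matrices satisfy (3), so $K=cV\Phi V^{-1}$ is an LQR gain. The point $m_i/c$ belongs to $\mathcal S(A,K)$ exactly for even $i$. ∎

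For comparison, Theorem 2 of [6] provides up to $1+\lfloor n/2\rfloor$ windows for a given stable nonderogatory matrix. Theorem 5 exceeds this for all $n\ge5$.

### C. Illustrative Examples

**Example 1.** Consider

$$
A=\begin{bmatrix}44&-35&-94\\28&-35&-47\\0&15&-15\end{bmatrix},\qquad
B=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad
Q_1=\begin{bmatrix}312&7&94\\7&870&32\\94&32&30\end{bmatrix},
$$

with $R_1=\operatorname{diag}\{400,800\}$. The pair is controllable, the eigenvalues of $A$ are $-6$ and $\pm\mathrm i\sqrt{10}$, and $Q_1\succ0$. Equation (3) has the solution $P_1=I_3$, so $BK=400\operatorname{diag}\{1,2,0\}$.

With $y=400t$, the characteristic polynomial of $A-tBK$ is $s^3+c_1s^2+c_2s+c_3$, where

$$
c_1=3(y+2),\qquad c_2=2(y^2-4y+5),\qquad c_3=30(y-1)(y-2).
$$

It is Hurwitz exactly when $c_1$, $c_3$ and

$$
c_1c_2-c_3=6y(y-3)(y-4)
$$

are positive. On the unweighted complete graph, consensus therefore holds if and only if

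$$
400N\mu\in(0,1)\cup(2,3)\cup(4,\infty).
$$

This LQR controller of order two attains the maximum $1+g(3,2)=3$, although the agents are neutrally stable.

**Example 2.** The constant $1/2$ in Lemma 1(ii) cannot be lowered under A1 and A2. Take the triple integrator $\dddot z=u$, with state $(z,\dot z,\ddot z)$. For $a>0$, let $R_1=1$ and $Q_1=vv^T$, where $v=(a,\,0,\,a-1/a)^T$. Equation (3) is solved by

$$
P_1=\begin{bmatrix}2a&2&a\\2&a+2/a&2\\a&2&a+1/a\end{bmatrix},
$$

whose leading principal minors are $2a$, $2a^2$ and $a^3$. The gain is $K=[a\ \ 2\ \ a+1/a]$, and $A-tBK$ has characteristic polynomial

$$
s^3+t\bigl((a+1/a)s^2+2s+a\bigr).
$$

This is Hurwitz exactly when $t>a^2/(2a^2+2)$. The threshold tends to $1/2$ as $a\to\infty$.

## V. Conclusion

For identical continuous-time linear agents with $n$ states, the real consensus region of a static controller of order $r$ has at most $1+\lfloor r(2n-r)/4\rfloor$ windows. LQR controllers attain this bound under A1 and A2, with endpoints that are arbitrary up to a common scale factor. This yields the exact maximum number of consensus intervals on every connected undirected graph. It also shows that A1 and A2 guarantee LQR consensus at every coupling strength only for rank-one gains acting on at most two modes. For a given nonderogatory $A$ with full actuation, the maximum number of windows has been determined to within $\lfloor n/2\rfloor$. Its exact value for a given pair $(A,B)$ is not settled here.

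## References

[1] D. H. Nguyen, "Reduced-order distributed consensus controller design via edge dynamics," arXiv preprint, 2015. Statement numbers refer to the preprint.

[2] Z. Li, Z. Duan, G. Chen, and L. Huang, "Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint," *IEEE Trans. Circuits Syst. I*, vol. 57, no. 1, pp. 213–224, 2010.

[3] S. E. Tuna, "LQR-based coupling gain for synchronization of linear systems," arXiv:0801.3390, 2008.

[4] H. Zhang, F. L. Lewis, and A. Das, "Optimal design for synchronization of cooperative systems: State feedback, observer and output feedback," *IEEE Trans. Autom. Control*, vol. 56, no. 8, pp. 1948–1952, 2011.

[5] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[6] Z. Duan, G. Chen, and L. Huang, "Disconnected synchronized regions of complex dynamical networks," arXiv:0706.2899, 2007.

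[7] J. Bu, A. Mesbahi, and M. Mesbahi, "On topological properties of the set of stabilizing feedback gains," arXiv:1904.08451, 2019.

[8] L. Saydy, A. L. Tits, and E. H. Abed, "Guardian maps and the generalized stability of parametrized families of matrices and polynomials," *Math. Control Signals Syst.*, vol. 3, pp. 345–371, 1990.

[9] E. N. Gryazina and B. T. Polyak, "Stability regions in the parameter space: D-decomposition revisited," *Automatica*, vol. 42, no. 1, pp. 13–26, 2006.

[10] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, pp. 417–425, 1958.

[11] B. Plestenjak, "Minimal determinantal representations of bivariate polynomials," arXiv:1607.03969, 2016.

[12] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, no. 6, pp. 545–550, 1997.

[13] I. Sorin and A. Nepomnyashchy, "Spectral stability correspondence between networks and continuous media: Theory and applications to population dynamics," arXiv:2511.22724, 2025.
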